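\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{hypo}{Hypothesis}
\newcommand{\ea}{\emph{et al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pbname}{$(Pm,Pk)\mid \mathit{prec}\mid C_{\max}$}

\title{Scheduling on Hybrid Platforms: an Exact LP Gap\\
and Conditional Limits of the Allocation Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known approximation algorithms for task graphs on $m$ CPUs and $k$ GPUs
allocate the tasks by rounding a linear program and then apply List Scheduling.
Better roundings have lowered the ratio from $6$ to $3+2\sqrt2$, and recently to
$1+\omega\approx4.146$, where $\omega-\ln\omega=2$. The published lower bounds
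stop at $3$. We show that this line of improvement has reached its limit.
First, the worst ratio between the optimal makespan and the linear program is
exactly $1+\omega$, approached with one GPU and many CPUs. Second, assuming
$P\neq NP$ and the hypothesis of Bazzi and Norouzi-Fard, no polynomial-time
allocation procedure beats $1+\omega$ if the GPUs serve their tasks in
first-come-first-served or longest-first order. Third, assuming $P\neq NP$ and
the Unique Games Conjecture, an allocation procedure that loses a factor $b$ on
the GPU load must lose a factor $b\ln\frac{b}{b-1}$ on the critical path. The
last bound also holds for the discrete time-cost tradeoff problem, where it is
tight when the tasks are short compared with the deadline.
\end{abstract}

\section{Introduction}

A computing node often contains a few accelerators next to many ordinary cores.
A scheduler must then decide which tasks deserve an accelerator. Each task moved
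there may shorten the critical path, but it also loads a scarce resource.

We consider the problem \pbname. There are $m$ identical CPUs, $k\le m$ identical
GPUs, and a directed acyclic graph $G=(V,E)$ of tasks. Task $j$ runs without
preemption, after its predecessors, for a time $\overline{p_j}$ on a CPU or
$\underline{p_j}$ on a GPU. The smallest possible makespan is denoted by
$C^*_{\max}$.

The known constant-ratio algorithms have two phases. The first one chooses an
\emph{allocation}, that is, a processor type for each task. This fixes the total
loads $W_{CPU}$ and $W_{GPU}$ and the critical path length $CP$. The second phase
is List Scheduling, whose makespan is at most
\[
\Gamma=\frac{W_{CPU}}{m}+\frac{W_{GPU}}{k}+CP
\]
for every priority rule~\cite{jaffe}. Kedad-Sidhoum \ea~\cite{kmt} obtained the
ratio $6$ by rounding a linear program. Fagnon, Kacem, Lucarelli and
Simon~\cite{fkls} obtained $3+2\sqrt2$ with a rounding that loses a factor $b$ on
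the GPU load and $b/(b-1)$ on the critical path. They also proved a conditional
lower bound of $3$, and attributed the remaining gap mainly to the allocation.
Indeed, the allocation of an optimal schedule has $\Gamma\le3C^*_{\max}$. Later
roundings gave $5$~\cite{flr} and then $1+\omega<4.147$~\cite{chen}, where
$\omega>1$ solves $\omega-\ln\omega=2$.

We ask how much closer to $3$ a better allocation phase can go, and we prove
three lower bounds.

\begin{itemize}
\item There are instances with one GPU whose optimal makespan is arbitrarily
close to $1+\omega$ times the value of the linear program
(Theorem~\ref{th:gap}). So no analysis against this program can give a smaller
ratio on all platforms, whatever the second phase.

\item A stronger relaxation does not help as long as the second phase is
arbitrary List Scheduling. Under the assumptions used in~\cite{fkls}, and for
every fixed $k$, no polynomial-time allocation procedure has a ratio below
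$1+\omega$ with respect to $C^*_{\max}$ when the GPUs use the
first-come-first-served or the longest-first rule (Theorem~\ref{th:list}).

\item Assuming the Unique Games Conjecture and $P\ne NP$, the trade-off
$(b,\frac b{b-1})$ cannot be improved beyond $(b,\psi(b))$, where
\[
\psi(b)=b\ln\frac{b}{b-1}.
\]
We prove this for the discrete time-cost tradeoff problem
(Theorem~\ref{th:dtct}), with a matching algorithm for short tasks. Under the
same assumptions, the best ratio for minimizing $\Gamma$ is exactly $e/(e-1)$.
\end{itemize}

The first two bounds extend to any fixed number of processor types, where they
again match~\cite{chen}. We do not prove that $1+\omega$ is a lower bound for all
algorithms for \pbname. Our results say that an algorithm with a smaller ratio
needs both a better lower bound on $C^*_{\max}$ and, conditionally, a second
phase that chooses the order of the tasks with care.

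\subsection*{Organization of the paper}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:gap} determines
the gap of the linear program. Sections~\ref{sec:list} and~\ref{sec:dtct} contain
the two conditional lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

On identical processors, List Scheduling is a $2$-approximation~\cite{graham}.
Svensson~\cite{svensson} proved this optimal under a variant of the Unique Games
Conjecture~\cite{bk}. Bazzi and Norouzi-Fard~\cite{bn} covered preemptive
schedules under a hypothesis on layered graphs, on which the lower bound of $3$
in~\cite{fkls} also rests. Jansen and Ohnesorge~\cite{jo2} recently made the
factor $2$ unconditional by proving the property of layered graphs that their
reduction needs. We use the hypothesis as stated in~\cite{bn} and do not rely on
their version.

For hybrid platforms, Amaris \ea~\cite{amaris} showed that the ratio $6$ is tight
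for the rounding of~\cite{kmt}. The closest work to ours is by Chen~\cite{chen}.
He averages over rounding thresholds, following~\cite{jo1}, and obtains for $d$
processor types the ratio $1+\omega_d$, where $\omega_d\ge1$ solves
$\omega_d-\ln\omega_d=d$. For two types he shows that $4.146$ is best possible
when the quantity $\Gamma$ is compared with the linear program. This leaves open
whether actual schedules are shorter, and whether another relaxation does better.
For the optimal makespan, his lower bound on the gap is $3-1/m$.

Balancing the GPU load against the critical path is a time-cost tradeoff problem.
Skutella~\cite{skutella} gave the bicriteria ratio $(b,\frac b{b-1})$ for it. To
our knowledge, the random threshold that gives $(b,\psi(b))$ in expectation is
also his. Deineko and Woeginger~\cite{dw} excluded ratios that are both close
to $1$. Svensson~\cite{svensson2} showed under the Unique Games Conjecture that
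the cost has no constant approximation when the deadline must be met exactly.
Daboul \ea~\cite{dhv} studied graphs of bounded depth. We know of no earlier tight
bicriteria bound.

Our constructions borrow several ideas. Tasks of very different lengths that
block each other come from job shop lower bounds~\cite{fs}. Permuted tuples of
vertices are used by Raghavendra \ea~\cite{rst}. The pipelined schedule of
Section~\ref{sec:list} follows~\cite{bn,fkls}, and the use of influences in
Section~\ref{sec:dtct} follows~\cite{dmr}.

\section{The Gap of the Linear Program}
\label{sec:gap}

A task is \emph{CPU-only} if $\underline{p_j}=\infty$ and \emph{GPU-only} if
$\overline{p_j}=\infty$. Throughout the paper, $\infty$ may be replaced by any
number larger than the lower bound being proved.

\subsection{The linear program and its rounding}

The relaxation used in~\cite{kmt,fkls,flr,chen} has a variable $x_j\in[0,1]$ for
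the fraction of task $j$ placed on the CPUs. It minimizes $C$ subject to
\begin{gather*}
\frac1m\sum_j\overline{p_j}\,x_j\le C,\qquad
\frac1k\sum_j\underline{p_j}\,(1-x_j)\le C,\\
\sum_{j\in\mathcal P}\bigl(\overline{p_j}\,x_j+\underline{p_j}\,(1-x_j)\bigr)\le C
\quad\text{for every path $\mathcal P$ of $G$.}
\end{gather*}
The path constraints are written compactly with completion times. Let $C^R$ be
the optimum, and $C^I$ the optimum when all $x_j\in\{0,1\}$. Then
$C^R\le C^I\le C^*_{\max}$.

We recall the upper bound of~\cite{chen}, since all our lower bounds are measured
against it. Take a fractional solution with loads $W^R_{CPU}$, $W^R_{GPU}$ and
critical path $CP^R$. Fix $b>1$ and draw $\theta$ uniformly in $[0,1/b]$. If one
type minimizes both the processing time of $j$ and its normalized load
($\overline{p_j}/m$ or $\underline{p_j}/k$), allocate $j$ to it. Otherwise the GPU
is the faster type, because $m\ge k$, and we choose it if and only if
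$1-x_j>\theta$.

Each processing time is at most $1/(1-\theta)$ times the fractional one, and
$\E[1/(1-\theta)]=\psi(b)$. The expected normalized load of $j$ is at most
$x_j\overline{p_j}/m+b(1-x_j)\underline{p_j}/k$. Hence
\begin{equation}\label{eq:round}
\E[\Gamma]\le\frac{W^R_{CPU}}m+b\,\frac{W^R_{GPU}}k+\psi(b)\,CP^R .
\end{equation}
At most $|V|+1$ allocations can occur, so we can keep the one with the smallest
$\Gamma$. For $b=\omega/(\omega-1)$ we have $b+\psi(b)=\omega$, which gives
$\Gamma\le(1+\omega)C^R$.

\subsection{A matching instance}

\begin{theorem}\label{th:gap}
The supremum of $C^*_{\max}/C^R$ over all instances of \pbname\ is $1+\omega$.
It is approached by instances with $k=1$.
\end{theorem}

Our three constructions share the following parameters. For a real $\beta>1$ and
a large integer $a$, let $z=\lfloor\beta a\rfloor$. The integers $p=a,\dots,z$ are
called \emph{classes}, and we set
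\begin{equation}\label{eq:lambda}
\Lambda=\sum_{p=a+1}^{z}\Bigl(1-\frac ap\Bigr)=\bigl(\beta-1-\ln\beta+o(1)\bigr)\,a .
\end{equation}
The notation $o(1)$ always refers to $a\to\infty$. In this section and the next
one, $\beta=\omega$, so that $\Lambda=(1+o(1))a$.

\paragraph*{Construction.}
The graph $H_a$ is one CPU-only task of length $a$. For $a<p\le z$, the graph
$H_p$ has two independent parts:
\begin{itemize}
\item a task $f_p$ with CPU time $p$ and GPU time $1$;
\item a series composition of $a^2$ copies of $H_{p-1}$, with all times divided
by $a^2$. A GPU-only \emph{checkpoint} is placed in series before each copy and
after the last one.
\end{itemize}
The checkpoints have positive lengths, so small that their total length in $H_z$
is at most $1$.

\begin{lemma}\label{lem:nest}
On one GPU and any number of CPUs, the optimal makespan $M_p$ of $H_p$ is at
least $(1-a^{-2})^{p-a}\,p$.
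\end{lemma}

\begin{proof}
We have $M_a=a$. Let $p>a$. If $f_p$ runs on a CPU, the makespan is at least $p$.
Otherwise $f_p$ holds the GPU during an interval of length $1$, in which no
checkpoint runs. Each copy of $H_{p-1}$ runs between its two checkpoints, so this
interval meets the time span of at most one copy. The spans of the other copies
are pairwise disjoint, and each has length at least $M_{p-1}/a^2$. Thus
$M_p\ge\min\{p,\;1+(1-a^{-2})M_{p-1}\}$, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The upper bound was recalled above. For the lower bound, let $ma$ CPU-only unit
tasks precede all of $H_z$. By Lemma~\ref{lem:nest},
$C^*_{\max}\ge a+M_z\ge(1+\omega-o(1))a$.

Set $x_j=a/p$ for every copy $j$ of $f_p$, and first ignore the checkpoints. The
fractional processing time of $f_p$ is at most $a+1$. By induction, so is the
fractional critical path of $H_p$. The fractional GPU load of $H_p$ exceeds that
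of $H_{p-1}$ by $1-a/p$, so it equals $\Lambda$ for $H_z$. For $m$ large enough,
the total CPU load is at most $m(a+1)$. Counting the unit tasks and the
checkpoints, we get $C^R\le\max\{a+3,\Lambda+1\}=(1+o(1))a$.
\end{proof}

\section{Conditional lower bound for allocation followed by List Scheduling}
\label{sec:list}

The instances above are easy to schedule; only the linear program misjudges them.
We now show that the same constant limits every polynomial-time allocation
procedure.

A task becomes \emph{ready} when its last predecessor completes. Call a schedule
\emph{orderly} if the following holds for any two tasks $j,j'$ run on GPUs: if
$j$ is strictly longer than $j'$ and also becomes ready strictly earlier, then
$j$ starts no later than $j'$. List Scheduling is orderly when the GPUs use the
first-come-first-served rule or the longest-first rule, however ties are broken.

\begin{theorem}\label{th:list}
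Assume Hypothesis~\ref{hyp} and $P\neq NP$. Fix $k\ge1$ and $\alpha>0$, and let
$m$ be part of the input. No polynomial-time algorithm that always returns an
orderly schedule is a $(1+\omega-\alpha)$-approximation for \pbname. In
particular, no polynomial-time allocation procedure guarantees this ratio for
List Scheduling with an arbitrary list.
\end{theorem}

\begin{hypo}[$q$-partite problem~\cite{bn}]\label{hyp}
For all $\varepsilon,\delta>0$ and all integers $q,Q>1$, the following two cases
are NP-hard to distinguish. The input is a graph $G_q$ with layers
$V_1,\dots,V_q$ of $n$ vertices each, whose edges join consecutive layers.
\begin{itemize}
\item YES: there is a labeling $c$ of the vertices by $\{0,\dots,Q-1\}$ with
$c(v)\le c(w)$ for every edge from $v\in V_i$ to $w\in V_{i+1}$, in which every
label occurs at least $(1-\varepsilon)n/Q$ times in every layer.
\item NO: any two sets of $\lfloor\delta n\rfloor$ vertices in consecutive layers
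are joined by an edge.
\end{itemize}
\end{hypo}

Let $N=z!$ and call the elements of $\Omega=\{0,\dots,N-1\}$ \emph{states}. For a
class $p$, a state $s$ is \emph{$p$-low} if $(s\bmod p)<a$. A fraction $a/p$ of
the states is $p$-low. Define
\begin{equation}\label{eq:rot}
\pi_p(s)=\begin{cases}s+p-a&\text{if $s$ is $p$-low,}\\ s-a&\text{otherwise.}\end{cases}
\end{equation}
This map rotates each block $\{lp,\dots,lp+p-1\}$, so it is a permutation of
$\Omega$. Note that $\pi_a$ is the identity, written $\mathrm{id}$.

The remaining constants depend only on $a$. Let $T=a+2$ and $Q=TzN^2$. Let
$F\ge N+z$ be an integer with $F\equiv1\pmod T$, and set
\[
\rho=FNQ+z+2,\qquad q=\rho(z-a+2),\qquad\gamma=1/a,\qquad\delta=\gamma/N .
\]
Choose $\varepsilon>0$ with $(1+Q\varepsilon)^N\le1+1/a$. We may assume $n\ge ak$,
as smaller inputs can be solved by enumeration.

\paragraph*{Reduction.}
A \emph{node} of layer $i$ is a tuple $u=(u_s)_{s\in\Omega}$ of vertices of $V_i$.
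Each layer has $U=n^N$ nodes. Let $\pi$ be a permutation of $\Omega$. There is a
\emph{$\pi$-arc} from $u$ to a node $v$ of a later layer if, for every $s$, the
graph $G_q$ has a path from $u_s$ to $v_{\pi(s)}$ through increasing layers.

The instance $\mathcal I$ has $k$ GPUs and $m=((a+1)^2+1)qU$ CPUs. Let
\[
\nu=\Bigl\lceil\frac{(1+1/a)(\Lambda+1)U}{Tk}\Bigr\rceil .
\]
Since $k\le U/a$, we have $k\nu=(1+o(1))U$. Cut the layers into consecutive
\emph{rounds} $0,\dots,\rho-1$. Each round has one \emph{wide} layer, followed by
one layer for each class in the order $z,z-1,\dots,a$. The tasks are as follows.
\begin{itemize}
\item A node of a wide layer has $a^2Tq$ CPU-only unit tasks, its \emph{wide
tasks}.
\item A node $u$ of class $p$ has a \emph{gate} followed by a task $f_u$. The gate
is a chain of two GPU-only tasks of length $1/(2qU\nu)$. The task $f_u$ has CPU
time $p$. Its GPU time is $1/\nu$ if $p>a$, and it is CPU-only if $p=a$.
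\end{itemize}
The other precedence constraints are as follows.
\begin{itemize}
\item For each $\mathrm{id}$-arc $(u,v)$ between consecutive layers of one round,
the wide tasks or the gate of $u$ precede the gate of $v$.
\item For each $\pi_p$-arc $(u,v)$ from a layer of class $p$ to the wide layer of
the next round, $f_u$ precedes the wide tasks of $v$.
\end{itemize}
The instance has polynomial size.

Here is the idea. In the YES case each node has a hidden time offset. A task $f_u$
either has time $p$ available and uses a CPU, or has almost none and uses a GPU.
The first case has frequency $a/p$, so the fractional solution of
Section~\ref{sec:gap} becomes a real schedule. In the NO case each layer behaves
as a single task. If $p$ is the largest class left on the CPUs, the gates hold it
back while the GPUs process the $z-p$ larger classes. The round then lasts about
$a+(z-p)+p$, whatever $p$ is.

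\begin{lemma}[Completeness]\label{lem:yes}
In the YES case, $\mathcal I$ has a schedule of makespan at most $\rho(a+3)$.
\end{lemma}

\begin{proof}
The \emph{label vector} of a node $u$ is $(c(u_s))_{s\in\Omega}$. Call $u$
\emph{regular} if these $N$ labels are distinct. Its state $s(u)$ is the position
of its smallest label if it is regular, and $0$ otherwise. Let
\[
\Sigma(u)=\sum_{s\in\Omega}c(u_s),\qquad h(u)=F\,\Sigma(u)+s(u)\le FNQ .
\]
For $u$ of class $p$, we allocate $f_u$ to the CPUs if $p=a$, or if $u$ is regular
and $s(u)$ is $p$-low. Otherwise we allocate it to the GPUs.

Consider a $\pi$-arc $(u,v)$. We have $c(v_{\pi(s)})\ge c(u_s)$ for all $s$. If one
of these inequalities is strict, then $h(v)\ge h(u)+F-N\ge h(u)+z$. Otherwise
$\Sigma(v)=\Sigma(u)$, and either both nodes are regular with $s(v)=\pi(s(u))$, or
both are irregular with state $0$. By~\eqref{eq:rot}, every $\pi_p$-arc with $u$ of
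class $p$ therefore satisfies
\begin{equation}\label{eq:h}
h(v)\ge h(u)-a,\qquad\text{and}\quad h(v)\ge h(u)+p-a\ \text{ if $f_u$ is on a CPU.}
\end{equation}
Every $\mathrm{id}$-arc satisfies $h(v)\ge h(u)$.

For a node $u$ of round $i$, let $t(u)=iT+h(u)$. We first treat the gates as
instantaneous. The wide tasks of $u$ run in $[t(u),t(u)+1]$. The gate of $u$ is
passed at time $t(u)+1$. The task $f_u$ starts at that time if it is on a CPU, and
it runs somewhere in the slot $[t(u)+1,t(u)+2]$ if it is on a GPU. The constraints
given by $\mathrm{id}$-arcs inside a round hold because $h(v)\ge h(u)$. For an arc
to the next round, \eqref{eq:h} gives $t(v)\ge t(u)+2$, and $t(v)\ge t(u)+p+2$ if
$f_u$ is on a CPU. So all precedence constraints hold.

We now count the tasks in a unit slot. Consider a uniformly random label vector.
It is irregular with probability at most $N^2/Q=1/(Tz)$. Its sum $\Sigma$ is
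uniform modulo $T$, because $T$ divides $Q$. Permuting the coordinates preserves
the sum and regularity, so the state is uniform among regular vectors of a given
sum. Since $h\equiv\Sigma+s\pmod T$, we get, for every state $s$ and residue $r$,
\[
\Pr[\text{regular, state $s$, and }h\equiv r\ (\mathrm{mod}\ T)]\le\frac1{NT}.
\]
A label occurs at most $(1+Q\varepsilon)n/Q$ times in a layer. Hence a label vector
occurs at most $(1+1/a)U/Q^N$ times in a layer. A given slot determines the residue
of $h$, and together with the label vector it determines the round. The number of
tasks $f_u$ sent to the GPUs in this slot is thus at most
\[
\Bigl(1+\frac1a\Bigr)U\sum_{p=a+1}^z\Bigl(\frac{1-a/p}{T}+\frac1{Tz}\Bigr)
\le\Bigl(1+\frac1a\Bigr)\frac{(\Lambda+1)U}{T}\le k\nu ,
\]
and they fit. In the same way, the number of wide tasks in the slot is at most
\[
a^2Tq\Bigl(1+\frac1a\Bigr)U\Bigl(\frac1T+\frac1{Tz}\Bigr)\le(a+1)^2qU .
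\]
This leaves $qU$ CPUs, so each remaining task $f_u$ can have its own.

The schedule ends by time $(\rho-1)T+FNQ+1+z$. Finally, insert a pause at each
integer time and run in it the gates of that time on one GPU, in topological
order. No GPU task crosses an integer time, and CPU tasks simply continue during
a pause. The gates have total length at most $1$, so the makespan is at most
$\rho T+\rho$.
\end{proof}

\begin{lemma}\label{lem:expand}
In the NO case, let $A$ and $A'$ be sets of at least $\gamma U$ nodes in layers
$i<j$. For every permutation $\pi$, there is a $\pi$-arc from $A$ to $A'$.
\end{lemma}

\begin{proof}
A set of at least $\delta n$ vertices has at least $(1-\delta)n\ge\delta n$
neighbors in the next layer. So any two subsets of $V_i$ and $V_j$ of density at
least $\delta$ are joined by a path.

We show by induction on $r$ that any two subsets of $V_i^r$ and $V_j^r$ of density
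at least $r\delta$ contain tuples joined by paths in all $r$ coordinates. Let
$r\ge2$. In each of the two sets, the first coordinates whose fiber has density at
least $(r-1)\delta$ form a set of density at least $\delta$. Choose two such first
coordinates joined by a path, and apply the induction hypothesis to their fibers.
The lemma is the case $r=N$, after reordering the coordinates of $A'$ by $\pi$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
In the NO case, every orderly schedule of $\mathcal I$ has makespan at least
$(1+\omega-o(1))\rho a$.
\end{lemma}

\begin{proof}
A wide node \emph{opens} when its first task starts. Any other node opens when the
second task of its gate starts. The \emph{opening time} of a layer is the first
time by which at least $\gamma U$ of its nodes have opened. Call these nodes
\emph{early}. Fewer than $\gamma U$ nodes of a layer open strictly before its
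opening time. By Lemma~\ref{lem:expand}, fewer than $\gamma U$ nodes of a layer
have no $\mathrm{id}$-arc to an early node of the next layer.

Fix a round other than the last. Let $\sigma$ and $\sigma'$ be the opening times of
its wide layer and of the next wide layer. Let $\tau_p$ be the opening time of its
layer of class $p$.

At least $(1-2\gamma)U$ wide nodes open at time $\sigma$ or later and have an
$\mathrm{id}$-arc to an early node of class $z$. All their tasks run within
$[\sigma,\tau_z]$, so
\begin{equation}\label{eq:s1}
\tau_z-\sigma\ge(1-2\gamma)\,a^2TqU/m=(1-o(1))a .
\end{equation}

Let $p^*$ be the largest class of this round with at least $2\gamma U$ tasks $f_u$
on CPUs. It exists because class $a$ qualifies. Consider a class $p>p^*$. At least
$(1-4\gamma)U$ of its nodes $u$ have $f_u$ on a GPU, open at time $\tau_p$ or later,
and have an $\mathrm{id}$-arc to an early node $v$ of class $p-1$. The task $f_u$
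becomes ready when the gate of $u$ ends. The second task of the gate of $v$ becomes
ready strictly later, and it is strictly shorter. As the schedule is orderly, $f_u$
starts no later than $v$ opens. So all these tasks start within
$[\tau_p,\tau_{p-1}]$. One GPU can start at most $\nu(\tau_{p-1}-\tau_p)+1$ of them
in this interval, which gives
\begin{equation}\label{eq:s2}
\tau_{p-1}-\tau_p\ge\frac{(1-4\gamma)U-k}{k\nu}=1-o(1).
\end{equation}

In class $p^*$, at least $\gamma U$ nodes $u$ have $f_u$ on a CPU and open at time
$\tau_{p^*}$ or later. By Lemma~\ref{lem:expand}, one of them has a
$\pi_{p^*}$-arc to an early node of the next wide layer. Hence
$\sigma'\ge\tau_{p^*}+p^*$. With \eqref{eq:s1} and~\eqref{eq:s2},
\[
\sigma'-\sigma\ge(1-o(1))\bigl(a+(z-p^*)+p^*\bigr)=(1+\omega-o(1))a .
\]
We conclude by summing over $\rho-1$ rounds, since $\rho\ge a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:list}]
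Choose $a$ so large that the bound of Lemma~\ref{lem:no} exceeds
$(1+\omega-\alpha)\rho(a+3)$. By Lemma~\ref{lem:yes}, an algorithm as in the
statement returns a makespan of at most this value in the YES case. By
Lemma~\ref{lem:no}, it returns a larger one in the NO case. It would therefore
solve the $q$-partite problem in polynomial time.
\end{proof}

Both theorems extend to one CPU type and $d-1$ accelerator types. The linear
program then has one load constraint per type, and an orderly schedule must be
orderly on each accelerator type.

\begin{corollary}
For every fixed number $d\ge2$ of processor types, Theorems~\ref{th:gap}
and~\ref{th:list} hold with $\omega_d$ in place of $\omega$, the latter under the
same assumptions.
\end{corollary}

\begin{proof}
The upper bound is in~\cite{chen}. Take $\beta=\omega_d$, give each accelerator
type $k$ processors, and attach class $p$ to accelerator type $p\bmod(d-1)$. A
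task $f_p$ or $f_u$ of class $p$ may use the CPUs and this type only. The
checkpoints added in $H_p$ and the gates of class $p-1$ use this type only.

The sum~\eqref{eq:lambda} is now $(d-1+o(1))a$. Its terms are increasing and lie in
$[0,1]$, so its $d-1$ partial sums by type differ by at most $1$. Redefine
$\Lambda$ as the largest of them, so that $\Lambda=(1+o(1))a$ again. In both
proofs, the GPU load is now counted on each type separately. The arguments of
Lemma~\ref{lem:nest} and of~\eqref{eq:s2} apply on the type attached to $p$.
Nothing else changes.
\end{proof}

\section{Conditional lower bound on the allocation trade-off}
\label{sec:dtct}

We now study the first phase alone. In the \emph{discrete time-cost tradeoff
problem} with two modes, each task $j$ of a directed acyclic graph is either
\emph{slow}, with duration $p_j$ and cost $0$, or \emph{fast}, with duration $0$
and cost $c_j$. The \emph{length} of a solution is its critical path. The input
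includes a budget $B$ and a deadline $D$ that some solution meets. A
\emph{$(b,t)$-approximation} returns a solution of cost at most $bB$ and length at
most $tD$.

\begin{theorem}\label{th:dtct}
Assume the Unique Games Conjecture and $P\neq NP$. For $b>1$ and $t<\psi(b)$, the
discrete time-cost tradeoff problem has no polynomial-time $(b,t)$-approximation.
This holds even if all durations are at most an arbitrarily small constant
fraction of $D$.
\end{theorem}

\begin{hypo}[Unique Games Conjecture~\cite{khot}]
For every $\zeta>0$ there is an $R$ for which the following problem is NP-hard.
The input is a loopless graph in which every edge prescribes a bijection between
the labels $\{1,\dots,R\}$ of its two ends. In the YES case, some labeling
satisfies a fraction at least $1-\zeta$ of the edges. In the NO case, none
satisfies more than a fraction $\zeta$.
\end{hypo}

We use the following consequence of a theorem of Mossel~\cite[Theorem~1.14,
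Proposition~1.15 and Lemma~2.9]{mossel}.

\begin{lemma}[\cite{mossel}]\label{lem:mossel}
Consider a distribution on pairs from a finite set, with marginals $\mu$ and
$\mu'$, whose support is a connected bipartite graph. For every $\gamma>0$ there are
$\Delta$ and $\kappa>0$ such that the following holds for all $R$. Let $A$ and $A'$
have measure at least $\gamma$ under $\mu^{\otimes R}$ and $\mu'^{\otimes R}$.
Suppose that no coordinate has degree-$\Delta$ influence above $\kappa$ on both
indicator functions. Then some $\chi\in A$ and $\chi'\in A'$ form a pair of the
support in every coordinate.
\end{lemma}

The \emph{list} of a set consists of the coordinates whose degree-$\Delta$
influence exceeds $\kappa$. These influences sum to at most $\Delta$, so a list has
at most $L=\Delta/\kappa$ elements.

We keep $z$, $\Lambda$, $N$, $\Omega$, $\pi_p$ and $\gamma=1/a$, now for an arbitrary
$\beta>1$. Let $q=N+2z$ and $\eta=1/(2qz)$. Add a state $*$ with $\pi_p(*)=*$. For
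$1\le i\le q$, let $\mu_i$ give mass $(1-\eta)^i/N$ to each state of $\Omega$ and the
remaining mass to $*$.

For $i<q$ and a class $p$, draw $s$ from $\mu_i$. Let $s'=*$ with probability
$\eta$, and $s'=\pi_p(s)$ otherwise. Then $s'$ has law $\mu_{i+1}$. The support is
connected, since every $s$ is paired with $*$. We take the largest $\Delta$ and the
smallest $\kappa$ given by Lemma~\ref{lem:mossel} for these finitely many
distributions. We then choose an integer $K$, and after it $\zeta$, so that
\begin{equation}\label{eq:K}
\frac LK+2K^2L^2\zeta\le\frac1{(q+1)z},\qquad K^q\zeta\le\frac1{2z}.
\end{equation}

\paragraph*{Reduction.}
For $1\le i\le q$, a \emph{walk of level $i$} is a walk with $K^i$ vertices in the
graph of the unique game. It is weighted by its probability under the stationary
random walk. A walk of level $i+1$ consists of $K$ consecutive \emph{segments} of
level $i$, joined by single edges. Each segment is again a stationary walk.

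A \emph{thread} of a walk is a sequence of labels, one for each position, that
satisfies all its edges. A walk has exactly $R$ threads, and restriction
identifies them with the threads of any segment.
\begin{itemize}
\item A \emph{node} of level $i$ is a pair $(X,\chi)$, where $X$ is a walk of level
$i$ and $\chi$ maps its threads to $\Omega\cup\{*\}$. Its weight is
$\Pr[X]\,\mu_i^{\otimes R}(\chi)$.
\item A node has one task for each class $p$, of duration $p$. Its cost is the
weight of the node if $p>a$, and $\infty$ if $p=a$.
\item The task of class $p$ of $(X,\chi)$ precedes all tasks of $(Y,\chi')$ if $X$
is a segment of $Y$ and $\chi'(r)\in\{\pi_p(\chi(r)),*\}$ for every thread $r$.
\end{itemize}

A precedence constraint cannot be violated at any price, while even a YES instance
has violated edges. The walks solve this difficulty. The nodes touched by an error
are closed under taking successors and have small weight, so they can all be
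postponed together.

\begin{lemma}[Completeness]\label{lem:ugyes}
In the YES case, some solution has cost at most $B=q(\Lambda+1)$ and length at most
$D=q(a+1)$.
\end{lemma}

\begin{proof}
Fix a labeling that satisfies a fraction $1-\zeta$ of the edges. If it satisfies
all edges of $X$, it defines a thread $r$, and $(X,\chi)$ gets the state $\chi(r)$.
Otherwise $(X,\chi)$ gets the state $*$. A task of class $p$ is slow if $p=a$ or if
its node has a $p$-low state in $\Omega$. All other tasks are fast.

In each level, every state of $\Omega$ has weight at most $1/N$, and the state $*$
has weight at most $q\eta+K^q\zeta\le1/z$. So each level costs at most $\Lambda+1$.

Start the tasks of a node of level $i$ and state $s$ at time $(i-1)a+s$, where $*$
counts as $N+z$. Consider a task of class $p$ in state $s$ and a successor in state
$s'$. If $s'\neq*$, then $s\neq*$ and $s'=\pi_p(s)$. By~\eqref{eq:rot}, the two
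start times then differ by $p$ if the task is slow, and by $0$ if it is fast. If
$s'=*$ and $s\neq*$, they differ by more than $z$. If $s=s'=*$, they differ by $a$,
and the task lasts at most $a$. So the start times are feasible, and all tasks end
by $(q-1)a+N+2z\le D$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:ugno}
In the NO case, the cost and the length of every solution sum to at least
$(q-1)\bigl((1-2\gamma)z-1\bigr)=(\beta-o(1))qa$.
\end{lemma}

\begin{proof}
We may assume that the cost is finite and that the length is at most $qz$. Start
every task as early as possible, so that all tasks of a node start together. For a
walk $X$ of level $i$, we measure sets of maps $\chi$ by $\mu_i^{\otimes R}$ and
define:
\begin{itemize}
\item $\tau(X)$, the first time by which a measure at least $\gamma$ of the nodes
$(X,\chi)$ has started, and $A'(X)$, the set of these $\chi$;
\item $p(X)$, the largest class whose task is slow on a measure at least
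$2\gamma$ (class $a$ qualifies);
\item $A(X)$, the set of $\chi$ whose task of class $p(X)$ is slow and starts at
time $\tau(X)$ or later.
\end{itemize}
Both $A(X)$ and $A'(X)$ have measure at least $\gamma$. Let $X$ be a segment of $Y$.
If the lists of $A(X)$ and $A'(Y)$ are disjoint, Lemma~\ref{lem:mossel} gives a
precedence constraint between the two sets, and hence
\begin{equation}\label{eq:adv}
\tau(Y)\ge\tau(X)+p(X).
\end{equation}

Let $Y$ be a random walk of level $i+1$, with segments $X_1,\dots,X_K$. Fix $j<j'$,
and let $\varphi$ be the probability that the lists of $A(X_j)$ and $A(X_{j'})$
share a thread of $Y$. We claim that $\varphi\le4L^2\zeta$.

The edge $(u,v)$ that follows $X_j$ is a uniformly random oriented edge. Given this
edge, the parts of $Y$ before and after it are independent, and their laws depend
only on $u$ and on $v$ respectively. We give each vertex two random labels. For the
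first, sample the earlier part conditioned to end at this vertex, pick a random
thread in the list of $A(X_j)$, and read its last label. For the second, sample the
later part conditioned to start at this vertex, pick a random thread in the list of
$A(X_{j'})$, and follow it back to the start. An empty list gives an arbitrary
label. The first label of $u$ and the second label of $v$ satisfy $(u,v)$ with
probability at least $\varphi/L^2$. If each vertex keeps one of its two labels at
random, the expected fraction of satisfied edges is at least $\varphi/(4L^2)$. This
proves the claim.

So the lists of $A(X_1),\dots,A(X_K)$ are pairwise disjoint, except with probability
at most $2K^2L^2\zeta$. When they are, the list of $A'(Y)$ meets at most $L$ of
them. By~\eqref{eq:K}, inequality~\eqref{eq:adv} fails for a uniformly chosen
segment with probability at most $1/((q+1)z)$. Its right-hand side is always at
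most $(q+1)z$. Writing $\E_i$ for the mean over walks of level $i$, we obtain
\[
\E_{i+1}[\tau]\ge\E_i[\tau]+\E_i[p]-1 .
\]
The length is thus at least $\sum_{i<q}(\E_i[p]-1)$. By the definition of $p(X)$,
level $i$ costs at least $(1-2\gamma)\,\E_i[z-p]$. Adding these bounds proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dtct}]
Take $\beta=b/(b-1)$, so that $b(\beta-1)=\beta$ and $b\ln\beta=\psi(b)$.
By~\eqref{eq:lambda},
\[
bB+tD=\bigl(\beta-\psi(b)+t+o(1)\bigr)qa .
\]
For large $a$, this is smaller than the bound of Lemma~\ref{lem:ugno} by a constant
factor. In the YES case, a $(b,t)$-approximation returns a solution whose cost and
length sum to at most $bB+tD$. In the NO case there is no such solution. Finally,
all durations are at most $z=o(D)$.
\end{proof}

\begin{corollary}
Assume the Unique Games Conjecture and $P\neq NP$, and let $m$ be part of the input.
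\begin{enumerate}
\item For $b>1$ and $t<\psi(b)$, no polynomial-time procedure always finds an
allocation with $W_{GPU}/k\le bC^I$ and $CP\le tC^I$.
\item The best ratio achievable in polynomial time for minimizing $\Gamma$ over all
allocations is exactly $e/(e-1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $k=1$, a scale $\lambda>0$ and a large constant $M$. In the instance above,
replace each task $j$ by $M$ parallel copies with CPU time $p_j$ and GPU time
$\lambda c_j/M$. Take $m$ so large that $W_{CPU}/m\le1$ for every allocation. Given
an allocation, declare $j$ fast when all its copies are on the GPU. This solution
has cost at most $W_{GPU}/\lambda$ and length at most $CP$. Conversely, in the YES
case, Lemma~\ref{lem:ugyes} gives an allocation with $W_{GPU}\le\lambda B$ and
$CP\le D+\lambda B/M$.

For the first claim take $\lambda=D/B$. In the YES case $C^I\le(1+1/M)D$, so the
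procedure yields a solution whose cost and length sum to at most
$(1+1/M)(bB+tD)$. For large $M$ this separates the two cases as before.

For the second claim take $\lambda=1$, $\beta=e$ and $M=a$. The smallest $\Gamma$ is
at most $(e-1+o(1))qa$ in the YES case and at least $(e-o(1))qa$ in the NO case.
For the upper bound, minimize $W^R_{CPU}/m+W^R_{GPU}/k+CP^R$ by linear programming
and apply~\eqref{eq:round} with $b=e/(e-1)$, for which $\psi(b)=b$.
\end{proof}

A random threshold attains $(b,\psi(b))$ only in expectation. For short tasks, both
bounds can be met together by letting the threshold vary along the time axis.
Thresholds that vary between layers are also used in~\cite{dhv}.

\begin{proposition}
For $b>1$ and every fixed integer $M\ge1$, one can find in polynomial time a
solution of cost at most $bB$ and length at most
$\bigl(\psi(b)+\frac1{M(b-1)}\bigr)D+M\max_jp_j$. Hence the bound $\psi(b)$ of
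Theorem~\ref{th:dtct} is tight as $\max_jp_j/D\to0$.
\end{proposition}

\begin{proof}
By linear programming, find $y_j\in[0,1]$ with $\sum_jc_jy_j\le B$, and completion
times $C_j\le D$ that are feasible for the durations $p_j(1-y_j)$. Cut $[0,D]$ into
$M$ equal intervals. Assign to them the thresholds $l/(bM)$, $l=1,\dots,M$, in one
of the $M$ cyclic orders. Make task $j$ fast if $y_j$ is at least the threshold of
the interval containing $C_j$. This happens for a fraction at most $by_j$ of the
orders, so some order has cost at most $bB$.

On any path, the tasks whose $C_j$ lies in a given interval are consecutive. Apart
from the first one, their fractional durations sum to at most $D/M$. If the
threshold is $\theta$, rounding multiplies these durations by at most
$1/(1-\theta)$. The length is thus at most
\[
\frac DM\sum_{l=1}^M\frac1{1-l/(bM)}+M\max_jp_j .
\]
The function $1/(1-x/b)$ increases by $1/(b-1)$ on $[0,1]$ and has integral
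$\psi(b)$ there. Comparing the sum with the integral gives the result.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The ratio $1+\omega\approx4.146$ is the exact worst-case gap of the standard linear
program for \pbname. Under Hypothesis~\ref{hyp} and $P\ne NP$, it is also the best
ratio that a polynomial-time allocation can guarantee for arbitrary List
Scheduling. An optimal allocation guarantees $3$, so in this setting the whole
distance from $3$ to $4.146$ comes from the difficulty of computing the allocation.

Two questions remain. The first is whether an algorithm that chooses the allocation
and the order together can beat $1+\omega$ on every platform. The second is whether
the trade-off $(b,\psi(b))$ can be attained deterministically when some tasks are
as long as the deadline.

\begin{thebibliography}{99}
\small
\bibitem{amaris} M. Amaris, G. Lucarelli, C. Mommessin, D. Trystram. Generic
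algorithms for scheduling applications on heterogeneous multi-core platforms.
arXiv:1711.06433.
\bibitem{bk} N. Bansal, S. Khot. Optimal long code test with one free bit. FOCS 2009.
\bibitem{bn} A. Bazzi, A. Norouzi-Fard. Towards tight lower bounds for scheduling
problems. ESA 2015. arXiv:1507.01906.
\bibitem{chen} C.-Y. Chen. Approximation algorithms for scheduling task graphs on
CPU/GPU platforms: sharper bounds for sequential and moldable tasks.
arXiv:2612.19823.
\bibitem{dhv} S. Daboul, S. Held, J. Vygen. Approximating the discrete time-cost
tradeoff problem with bounded depth. arXiv:2011.02446.
\bibitem{dw} V. Deineko, G. Woeginger. Hardness of approximation of the discrete
time-cost tradeoff problem. Oper. Res. Lett. 29, 2001.
\bibitem{dmr} I. Dinur, E. Mossel, O. Regev. Conditional hardness for approximate
coloring. SIAM J. Comput. 39, 2009.
\bibitem{fkls} V. Fagnon, I. Kacem, G. Lucarelli, B. Simon. Scheduling on hybrid
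platforms: improved approximability window. LATIN 2020. arXiv:1912.03088.
\bibitem{flr} V. Fagnon, G. Lucarelli, C. Rapine. Makespan minimization for
scheduling on heterogeneous platforms with precedence constraints. Euro-Par 2024.
\bibitem{fs} U. Feige, C. Scheideler. Improved bounds for acyclic job shop
scheduling. Combinatorica 22, 2002.
\bibitem{graham} R. Graham. Bounds on multiprocessing timing anomalies. SIAM J.
Appl. Math. 17, 1969.
\bibitem{jaffe} J. Jaffe. Bounds on the scheduling of typed task systems. SIAM J.
Comput. 9, 1980.
\bibitem{jo1} K. Jansen, F. Ohnesorge. Below three: a 2.8027-approximation for
moldable precedence scheduling. arXiv:2611.25953.
\bibitem{jo2} K. Jansen, F. Ohnesorge. The approximation threshold for moldable
precedence scheduling. arXiv:2612.48269.
\bibitem{kmt} S. Kedad-Sidhoum, F. Monna, D. Trystram. Scheduling tasks with
precedence constraints on hybrid multi-core machines. IPDPS Workshops 2015.
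\bibitem{khot} S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
\bibitem{mossel} E. Mossel. Gaussian bounds for noise correlation of functions.
Geom. Funct. Anal. 19, 2010.
\bibitem{rst} P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion
problems. CCC 2012. arXiv:1011.2586.
\bibitem{skutella} M. Skutella. Approximation algorithms for the discrete time-cost
tradeoff problem. Math. Oper. Res. 23, 1998.
\bibitem{svensson} O. Svensson. Hardness of precedence constrained scheduling on
identical machines. SIAM J. Comput. 40, 2011.
\bibitem{svensson2} O. Svensson. Hardness of vertex deletion and project scheduling.
Theory of Computing 9, 2013. arXiv:1206.3408.
\end{thebibliography}

\end{document}
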